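# A Lower Bound on the Swarm Size for Online Learning in Unknown, Time-Varying Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider a learning agent that tries to match the average cost of $K$ observed agents in a Markov Decision Process (MDP) with $n$ states and $p$ actions. The observed agents follow a hidden stationary policy, and the transition matrices are unknown and change with time. We show that over $N$ epochs every learner can be forced to pay an average excess cost of $\min\{1,n/K\}$ divided by a polylogarithm of $KN$, provided that $n$ and $N$ exceed such a polylogarithm. This holds with two actions, known state costs and logarithmic mixing time, even if the learner tracks each observed agent. It also holds for any fixed bound on the 2-norm ergodicity coefficient when $K$ and $N$ are polynomial in $p$. For state costs and tracked agents, we give an algorithm with excess cost $n/K+\sqrt{np/N}$, up to logarithms and a polynomial in the mixing time. The dependence on $n/K$ in the lower bound is therefore tight.

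## I. INTRODUCTION

An agent that joins a swarm can use the motion of the other agents as evidence about how to act. El Chamie, Açıkmeşe and Mesbahi [1] made this precise for finite MDPs. Their learner knows the transition matrices, observes the state probability distribution (pd) of a hidden stationary policy, and does at least as well as that policy by online gradient descent. They suggest two extensions. The pd can be approximated by counting the members of a finite swarm, and a simulation indicates that the transition matrices may not be needed.

This paper studies how far the two extensions can be carried together. If the transitions are fixed, the learner can estimate them without any swarm. If they change but are disclosed, the argument of [1] still applies, since it does not use time invariance. We consider the remaining case, in which they change and are not disclosed.

Without observed agents, this case is known to be hard. Arbitrarily changing transitions are computationally difficult even when disclosed [2]. When they are hidden, the regret can remain linear for an exponentially long time [3], [4]. Positive results limit the amount of change [5] or the steps at which it occurs [6]. In the lower bounds of [3], [4], the learner never sees the comparison policy in operation. Work on imitation from observed states [7], [8] does provide demonstrations, but assumes fixed dynamics.

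We show that continual demonstrations, under the very transitions that the learner faces, leave an excess cost of order $n/K$, up to logarithms and in the ranges stated in Theorem 1. A rate of this form is known for imitation from a single batch of $K$ demonstrations [9], where it comes from states that are never demonstrated. That argument does not apply here. The same policy is demonstrated throughout a horizon that can be much longer than $n$ and $K$, and the learner sees its own costs. A lower bound must therefore make even rare encounters with observed agents uninformative.

Our construction starts from a combination lock with relabelled states, as in [3]. It hides the encounters by two uses of moment matching, a technique from distribution property estimation [10], [11]. The matching algorithm uses the observed policy's cost-to-go as a loss, as in [12], and estimates it by joining observed transitions, as in [13]. It adds a penalty that keeps the learner where this estimate is reliable.

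Section II gives the model, and Section III describes estimates available from a finite swarm. Section IV states the results, which are proved in Section V. Section VI gives an example in which only the exact pd is observed, and Section VII concludes.

## II. PROBLEM FORMULATION

### A. MDP with Time-Varying Transitions

We use the following notation.

- There are $n$ states and $p\ge2$ actions. State $s$ has a known cost $c(s)\in[0,1]$.
- Action $a$ has the column stochastic transition matrix $G_{t,a}$ at time $t\ge1$. These matrices are fixed in advance and unknown to the learner.
- A decision matrix $Q$ induces the matrix $M_t(Q)$ with entries $\sum_aG_{t,a}(s',s)Q(s,a)$.
- For $i=1,2$, the ergodicity coefficient $\tau_i(P)$ is the maximum of $\|Pz\|_i$ subject to $\|z\|_i=1$ and $\mathbf 1^\top z=0$.

**Assumption 1 (mixing time $T$).** For every $t$ and all decision matrices $Q_1,\dots,Q_T$,
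$$\tau_1\big(M_{t+T-1}(Q_T)\cdots M_t(Q_1)\big)\le1/2 .$$

**Assumption 2 (2-norm ergodicity).** For a given $\tau\in(0,1)$, we have $\tau_2(M_t(Q))\le\tau$ for all $t$ and $Q$.

**Remark:** Assumption 2 is the time-varying form of the condition in [1]. It bounds the left side in Assumption 1 by $\sqrt n\,\tau^T$, so it implies Assumption 1 with $T=\lceil\ln(2\sqrt n)/\ln(1/\tau)\rceil$.

### B. The Learning Agent and the Observed Agents

The observed agents have states $Y_t^1,\dots,Y_t^K$ and use a hidden decision matrix $\bar Q$. Write $\bar M_t=M_t(\bar Q)$, let $x_t$ be the pd of $Y_t^1$, and put $\bar c_t=x_t^\top c$. The learner has state $X_t$ and action $A_t$. All agents have the same initial pd, and their initial states and transitions are drawn independently. An *environment* consists of the costs, the transition matrices, the initial pd and $\bar Q$.

**Problem Formulation.** The learner knows $n,p,K,N$ and the mixing parameter. It chooses $A_t$, possibly at random, from its own history and the trajectories of all observed agents up to time $t$. It does not see their actions. Its aim is to minimize the average excess cost
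$$r_N=\frac1N\sum_{t=1}^N\big(\mathbb E\,c(X_t)-\bar c_t\big).$$

## III. OBSERVATIONS FROM A FINITE SWARM

The counts used in [1] are functions of the trajectories, so our lower bound also applies to a learner that sees only counts. Our algorithm uses the trajectories themselves, as follows. Put
$$D=T\lceil\log_2(2KN)\rceil,\qquad K'=\lfloor K/(8D)\rfloor,$$
and suppose that $K'\ge1$.

A *walker* is a simulated agent started at a state $s$ at time $t$. Each of its moves is assigned a separate group of observed agents. To move, it finds the first member of that group that is currently at its state and copies that member's next transition. If there is no such member, the move *fails*. We use three walkers, with disjoint groups.

- Two walkers each have $D$ groups of size $K'$ and stop at a failure. Let $\hat\phi_t(s)$ and $\hat\phi_t'(s)$ be the indicators that they fail within $D$ moves.
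- The third has $2D$ groups of size $2K'$, each with one additional spare agent. After a failed move it jumps to the next state of the spare agent and continues. Let $\hat V_t(s)$ be the total cost of its first $2D$ states, including $s$.

At most $8DK'\le K$ agents are used. Write $\phi_t=\mathbb E\hat\phi_t=\mathbb E\hat\phi'_t$ and $V_t=\mathbb E\hat V_t$.

## IV. MAIN RESULTS

Define
$$J=\lceil\log_2(128KN)\rceil,\qquad k=\lceil\log_p(128KN)\rceil\le J .$$

**Theorem 1.** There is an absolute constant $C$ such that the following hold for every learner and all $K\ge1$, $p\ge2$.

(a) If $\min\{n,N\}\ge J^C$, some environment satisfying Assumption 1 with $T=k+1$ has
$$r_N\ge J^{-C}\min\{1,n/K\}.$$

(b) If $\tau\in(0,1)$ and $\min\{n,N\}\ge(J/\tau)^{Ck}$, some environment satisfying Assumption 2 has
$$r_N\ge (J/\tau)^{-Ck}\min\{1,n/K\}.$$

In both cases the observed policy is deterministic.

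For the converse, assign to epoch $t$ the loss
$$\ell_t=\hat V_{t+1}(X_{t+1})+\alpha\big(1-\hat\phi_t(X_t)\big)\hat\phi'_{t+1}(X_{t+1}),\qquad\alpha=8D^3. \tag{1}$$
It lies in $[0,10D^3]$ and uses the swarm only at times $t,\dots,t+2D$. We feed it to the bandit algorithm Exp3 [14], and handle the delay by the standard device of interleaving copies.

**Algorithm 1** Learning from Tracked Agents

1. Create one copy of Exp3 for each state and each residue modulo $3D$, with learning rate $\eta=\sqrt{6Dn\ln p/(pN)}$.
2. At time $t$, draw $A_t$ from the copy indexed by $(X_t,\ t\bmod 3D)$.
3. At time $t+2D$, give that copy the loss $\ell_t/(10D^3)$.

If $K<8D$, the algorithm acts arbitrarily.

**Theorem 2.** Under Assumption 1, with state costs and tracked agents as in Section II, Algorithm 1 satisfies
$$r_N\le C_0D^4\left(\frac nK+\sqrt{\frac{np\ln p}{N}}\right),$$
where $C_0$ is an absolute constant.

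**Corollary 1.** Let $K\ge n$ and $N\ge pK^2$. Consider either of the following classes:

(i) the environments satisfying Assumption 1 with $T=J+1$;

(ii) the environments satisfying Assumption 2, where $\tau$ is fixed and $N\le p^\lambda$ for a fixed $\lambda$.

There is a constant $C'$, depending only on $\tau,\lambda$ in case (ii), such that for $n\ge J^{C'}$ the minimax excess cost $r_N^*$ over the class satisfies
$$J^{-C'}\,\frac nK\le r_N^*\le J^{C'}\,\frac nK .$$

*Proof.* In both cases $D=O(J^2)$ and $\sqrt{np\ln p/N}\le(n/K)\sqrt J$, so Theorem 2 gives the upper bound. Theorem 1 gives the lower bound, because $k+1\le J+1$ and, in case (ii), $k\le2\lambda+8$. ∎

In these ranges, the swarm size that corresponds to a small excess cost $\varepsilon$ is $n/\varepsilon$ up to logarithmic factors.

## V. PROOF OF MAIN RESULTS

### A. Moment Matching

**Lemma 1.** Let $d,l\ge1$ be integers and $L=4d^2l$. There are real numbers $w_1,\dots,w_{L^2}$ with
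$$\sum_mw_m=1,\qquad\sum_m|w_m|\le1+\frac1l,\qquad\sum_mw_mm^{-j}=0\quad(1\le j\le d).$$

*Proof.* Let $f$ be a polynomial of degree at most $d$, and let $F$ be the maximum of $|f|$ on $[0,1/L]$. Markov's inequality for polynomials gives $|f'|\le2d^2LF$ on this interval. Every point of the interval is within $L^{-2}$ of some $1/m$ with $L\le m\le L^2$. Hence
$$F\le\max_{m\le L^2}|f(1/m)|+F/(2l),$$
and so $|f(0)|\le(1+1/l)\max_{m\le L^2}|f(1/m)|$.

By the Hahn–Banach theorem, the functional $(f(1/m))_m\mapsto f(0)$ is represented by a vector $w$ with $\|w\|_1\le1+1/l$. Apply it to the monomials. ∎

The next lemma lets the learner leave the support of the swarm without changing how often it meets observed agents. Put $\gamma=1-1/(2k)$, so that $\gamma^k\ge1/2$.

**Lemma 2.** There are a set $\Omega$ of size $J^{O(1)}$, a point $*\in\Omega$, and probability vectors $u_\beta$ on $\Omega$ for $0\le\beta\le\gamma$, such that $u_\beta(*)=\beta$ and
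$$\sum_\omega u_\beta(\omega)u_0(\omega)^j=\sum_\omega u_0(\omega)^{j+1}\qquad(0\le j\le J). \tag{2}$$

*Proof.* Apply Lemma 1 with $d=J$ and $l=4k$, and set $I=4kL^2$. Since
$$\sum_m\lceil I\gamma|w_m|\rceil\le I\left(1-\frac1{4k}\right)+L^2=I,$$
there are integers $i_m\ge I\gamma|w_m|$ with sum $I$.

Let $\Omega$ consist of $*$ and, for each $m$, a class of $mi_m$ points. Let $u_\beta$ give mass $\beta$ to $*$ and spread mass $i_m/I-\beta w_m\ge0$ evenly over class $m$. An empty class has $w_m=0$, so this defines a probability vector.

Each point of class $m$ has $u_0$-mass $1/(Im)$. For $j\ge1$, the two sides of (2) therefore differ by $\beta\sum_mw_m(Im)^{-j}=0$. For $j=0$, both sides equal 1. ∎

An encounter would still tell the learner that it is back in the support, from where it could test the rest of the lock. We remove this information with a random sign. Apply Lemma 1 again, with $d=kJ$ and $l=1$, to obtain $L'$ and $w'$. Draw an integer $m$ with probability $|w'_m|/\|w'\|_1$ and set $\sigma=\operatorname{sign}(w'_m)$. Then
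$$\mathbb E\,\sigma\ge\tfrac12,\qquad \mathbb E[\sigma m^{-e}]=0\quad(1\le e\le kJ). \tag{3}$$

### B. The Hard Environments

Let $\mathcal W=\Omega\times\{1,\dots,L'^2\}$ and $W=|\mathcal W|=J^{O(1)}$. For part (a) of Theorem 1, put $\tau=b=1$. For part (b), put $b=\lceil4W/\tau^2\rceil$. Define
$$R=\left\lfloor\frac{\tau^2n}{12kWb^{k-1}}\right\rfloor,\qquad q=\min\{1,R/K\}.$$
If $C$ is large enough, the hypotheses give $R\ge1$ and $N\ge2(k+1)$.

*States.* There are $R$ regions, each with $k$ layers. A layer has $W$ sites, indexed by $\mathcal W$, and each site in layer $h$ consists of $b^{h-1}$ states. The remaining states are divided into sets $S_0,S_1$, each of size at least $n/3$. An agent sent to a site, or to one of these sets, lands on a uniformly random state in it. The cost is 1 on $S_1$ and 0 elsewhere. All agents start at a fixed state of $S_0$.

*Observed policy.* Fix a secret word $a^*\in\{1,\dots,p\}^k$. The observed policy plays $a_h^*$ in layer $h$ of every region, and action 1 elsewhere.

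*Random parameters.* Time is divided into episodes of $k+1$ transitions. Independently for each episode and region, draw $(m,\sigma)$ as in (3), together with independent uniform permutations $\Pi_1,\dots,\Pi_k$ of $\mathcal W$.

To *enter layer $h$ with parameter $\beta$*, an agent draws a point $\omega\sim u_\beta$ and an independent uniform tag $\xi\in\{1,\dots,m\}$. It then goes to site $\Pi_h(\omega,\xi)$. Given the parameters, the state determines $\omega$.

*Transitions.* In the first transition of an episode, all states and actions have the same effect. With probability $q$, the agent enters layer 1 of a uniformly random region with parameter 0. Otherwise it goes to $S_0$.

In transition $h+1$, for $1\le h\le k$, every state outside layer $h$ leads to $S_0$. For an agent in layer $h$ with point $\omega$ and action $a$, put
$$\beta_h=\begin{cases}\gamma\,\mathbf 1\{\omega=*\},&a=a_h^*,\\ \gamma^h,&a\ne a_h^*.\end{cases} \tag{4}$$
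If $h<k$, the agent enters layer $h+1$ of its region with parameter $\beta_h$. If $h=k$, it goes to $S_1$ with probability $(1+\sigma\beta_k)/2$ and to $S_0$ otherwise. We record this outcome as $Z=1$ or $Z=-1$, respectively.

**Lemma 3.** Every realization satisfies Assumption 1 with $T=k+1$. In part (b), it also satisfies Assumption 2.

*Proof.* The first matrix of an episode has equal columns. This proves the first claim, and shows that $\tau_2=0$ for that matrix.

For transition $h+1$, let $\nu$ be uniform on $S_0$, and let $n_h\le\tau^2n/12$ be the number of states in layer $h$ over all regions. For $z\perp\mathbf 1$ we have $M_t(Q)z=(M_t(Q)-\nu\mathbf 1^\top)z$. The latter matrix vanishes outside the columns of layer $h$. If $P$ is the restriction of $M_t(Q)$ to those columns, then
$$\tau_2(M_t(Q))\le\|P\|_2+\sqrt{3n_h/n}\le\|P\|_2+\tau/2 .$$
The columns of $P$ sum to 1. Its rows sum to at most $W/b$ if $h<k$, and to at most $3n_h/n$ if $h=k$. Both bounds are at most $\tau^2/4$. Thus $\|P\|_2\le\sqrt{\|P\|_1\|P\|_\infty}\le\tau/2$. ∎

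### C. Proof of Theorem 1

Define a *null model* in which the observed agents move as above, but the learner always receives the second case of (4). The law of the states in this model depends on neither $a^*$ nor the learner's actions.

**Lemma 4.** Suppose that the learner and $j\le J$ observed agents enter a region, and that the learner plays a prescribed word $a\ne a^*$. After averaging over the random parameters, the joint law of their states in this episode, including the outcomes, is the same as in the null model. Under this law the learner has $\mathbb EZ\ge1/4$.

*Proof.* The observed agents never draw $*$. Their points are therefore independent samples from $u_0$, and their outcomes are fair signs independent of everything else.

For the learner, a wrong action in layer $h$ gives $\beta_h=\gamma^h$. A correct action in layer $h>1$ gives $\mathbb E\beta_h=\gamma\,\mathbb E\beta_{h-1}$. Starting from the last wrong action, we obtain
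$$\mathbb E\beta_k=\gamma^k. \tag{5}$$

Let $\mathcal P_h$ be the partition of the $j+1$ agents by site in layer $h$. Because the word is prescribed, the points, tags and outcomes are independent of the permutations. Given these variables, the blocks of $\mathcal P_h$ occupy uniformly random distinct sites, independently across layers, and the states within sites are uniform. It thus suffices to determine the law of $(\mathcal P_1,\dots,\mathcal P_k,Z)$.

Fix partitions $\pi_1,\dots,\pi_k$ of the agents. Let $E$ be the event that, for every $h$, agents in the same block of $\pi_h$ share a site. By Möbius inversion over partitions, the required law is determined by the numbers $\Pr(E)$ and $\mathbb E[Z\mathbf 1_E]$ over all such choices.

The event $E$ requires both the points and the tags to agree within blocks. Let $E'$ be the requirement on the points. The points are independent of $m$ and of the tags. Given $m$, the tags agree with probability $m^{-e}$, where
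$$e=\sum_h(j+1-|\pi_h|)\le kJ$$
and $|\pi_h|$ is the number of blocks. Hence
$$\Pr(E)=\mathbb E[m^{-e}]\Pr(E'),\qquad\mathbb E[Z\mathbf 1_E]=\mathbb E[\sigma m^{-e}]\;\mathbb E[\beta_k\mathbf 1_{E'}].$$

Given all earlier points, the learner's next point has law $u_\beta$ for some $\beta$. By (2), the conditional probability that the points agree within the blocks of $\pi_h$ is
$$\prod_{B\in\pi_h}\sum_\omega u_0(\omega)^{|B|},$$
whatever $\beta$ is. So $\Pr(E)$ does not depend on the word.

If $e\ge1$, then $\mathbb E[Z\mathbf 1_E]=0$ by (3). If $e=0$, the event $E$ is certain, and (5) gives $\mathbb EZ=\gamma^k\,\mathbb E\sigma\ge1/4$. The null model is the case in which every letter is wrong, so it gives the same values. ∎

**Proposition 1.** For every learner, some word $a^*$ and some realization of the parameters give $r_N\ge q/(32(k+1))$.

*Proof.* Extend the learner arbitrarily to the end of its last episode. There are at most $2N/(k+1)$ episodes, and at least $N/(2(k+1))$ of them have their outcome by time $N$.

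By Lemma 4, each such episode adds at least $q/8$ to the expected total excess cost in the null model. The average excess cost in that model is therefore at least $q/(16(k+1))$.

A history lists the states of all agents and the actions of the learner. Call it *good* if, in every episode, the learner's last $k$ actions do not spell $a^*$ and it does not share a region with more than $J$ observed agents.

The probability of a history is a product of two factors. The first is the probability that the learner selects the listed actions in response to the listed observations, and is the same in both models. The second is the probability of the listed states when those actions are prescribed. It factors over episodes and, given the assignment of agents to regions, over regions. By Lemma 4, each good history has the same probability in both models. Their total variation distance is thus at most the null probability that the history is not good.

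The null model does not depend on $a^*$. Averaged over a uniform $a^*$, the probability of spelling it in a given episode is $p^{-k}$. The number of observed agents in the learner's region is binomial with mean $Kq/R\le1$, so it exceeds $J$ with probability at most $1/(J+1)!\le2^{-J}$. For some $a^*$, the distance is therefore at most
$$\frac{2N}{k+1}\big(p^{-k}+2^{-J}\big)\le\frac1{32K(k+1)}\le\frac q{32(k+1)} .$$

The learner's average cost lies in $[0,1]$, and the observed agents have the same law in both models. Subtracting this distance from the null excess cost proves the claim on average over the parameters, and hence for some realization. ∎

Finally,
$$q\ge\frac{\tau^2}{24kWb^{k-1}}\min\{1,n/K\}.$$
Since $W=J^{O(1)}$, with $b=1$ in part (a) and $b\le(J/\tau)^{O(1)}$ in part (b), Proposition 1 and Lemma 3 prove Theorem 1. ∎

### D. Proof of Theorem 2

If $K<8D$, the bound follows from $r_N\le1$. Otherwise put
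$$\kappa_t(s)=(1-x_t(s))^{K'},\qquad\delta=\frac n{K'}\le\frac{16Dn}K,\qquad\mu=\frac1{2KN}\le\delta .$$
Then $x_t^\top\kappa_t\le\delta$. By Assumption 1, any two distributions are within $\mu$ in total variation after $D$ or more steps of a common Markov policy.

**Lemma 5.** We have $x_t^\top\phi_t\le D\delta$ and, at every state,
$$\bar M_t^\top\phi_{t+1}\le\phi_t+2\delta, \tag{6}$$
$$c+\bar M_t^\top V_{t+1}\le V_t+\bar c_{t+2D}+2D\phi_t^2+4D^2\delta. \tag{7}$$

*Proof.* Different moves of a walker use independent groups. Writing $Y$ for a chain with matrices $\bar M_t$, we obtain
$$\phi_t(s)=1-\mathbb E\Big[\prod_{j=0}^{D-1}\big(1-\kappa_{t+j}(Y_{t+j})\big)\,\Big|\,Y_t=s\Big].$$
This gives $\kappa_t\le\phi_t$ and $x_t^\top\phi_t\le D\delta$. Shifting the product by one step increases the expression by at most $\mathbb E[\kappa_{t+D}(Y_{t+D})\mid Y_t=s]\le\delta+\mu$, which proves (6).

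The third walker is a Markov chain with columns
$$\tilde M_t(\cdot,s)=(1-\kappa_t(s)^2)\bar M_t(\cdot,s)+\kappa_t(s)^2x_{t+1}.$$
Consider its move at time $t+j$, where $D\le j<2D$. The probability that this is its first failure is at most $\delta+\mu$. A failure restarts the walker from the swarm's pd, so each of the $j$ possible times of the preceding failure contributes at most $\delta$. The move thus fails with probability at most $3D\delta$.

Couple the last $D$ moves with a chain following $\bar M$. The walker's law at time $t+2D$ is then within $3D^2\delta+\mu\le4D^2\delta$ of $x_{t+2D}$. Therefore
$$c+\tilde M_t^\top V_{t+1}\le V_t+\bar c_{t+2D}+4D^2\delta.$$
Replacing $\tilde M_t$ by $\bar M_t$ adds at most $2D\kappa_t^2\le2D\phi_t^2$, which proves (7). ∎

Write $\Phi_t=\phi_t(X_t)$ and $\Gamma=\sum_{t=1}^N\mathbb E(\Phi_{t+1}-\Phi_t)^2$.

**Lemma 6.** For every learner,
$$\sum_{t=1}^N\mathbb E\Phi_t^2\le D+10ND^2\delta+2D^2\Gamma.$$

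*Proof.* Let $\Psi_t=\min_{0\le j\le D}\Phi_{t+j}$. Fix $\theta\in(0,1]$ and put $U_{t'}=\{s:\phi_{t'}(s)\le\theta\}$.

By dynamic programming, the probability of avoiding all of $U_t,\dots,U_{t+D}$ is maximized, from every starting state, by a Markov policy. Its actions inside these sets do not affect that probability, so let it use $\bar Q$ there.

Started from $x_t$, this policy can be coupled with an observed agent for as long as that agent stays in the sets. By Lemma 5, it is then outside $U_{t+D}$ at time $t+D$ with probability at most $(D+1)D\delta/\theta$. From any other start, this probability increases by at most $\mu$. Hence
$$\Pr(\Psi_t>\theta)\le2D^2\delta/\theta+\mu.$$
Integrating against $2\theta\,d\theta$ gives $\mathbb E\Psi_t^2\le5D^2\delta$. The Cauchy–Schwarz inequality gives
$$\Phi_t^2\le2\Psi_t^2+2D\sum_{j=0}^{D-1}(\Phi_{t+j+1}-\Phi_{t+j})^2 .$$
Sum this over $t\le N-D$ and bound each remaining term by 1. ∎

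We use the following guarantee for Exp3 [14, proof of Theorem 3.1]. Suppose that its rounds and its loss vectors in $[0,1]^p$ are chosen adaptively, but independently of its current draw. Then its expected regret against a fixed distribution on actions is at most $(\ln p)/\eta$ plus $\eta p/2$ times the expected number of rounds.

Condition on the entire swarm. At each epoch, draw a potential next state for every action, and define the loss of that action by (1). Compare the copies at state $s$ with $\bar Q(s,\cdot)$. Summed over the $3Dn$ copies, the expected regret in the losses (1) is at most $10D^3\sqrt{6DnpN\ln p}$.

Now remove the conditioning. Because of the interleaving, $X_t$, $A_t$ and the potential next states depend on the swarm only up to time $t-D$. Given that part of the swarm, its law from time $t$ onward is within $K\mu=1/(2N)$ of its unconditional law. Under the unconditional law the three walkers are independent. We may therefore replace their estimates by their means, with total error at most $10D^3$.

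With $\rho=10D^3(1+\sqrt{6DnpN\ln p})$, this gives
$$\sum_{t=1}^N\mathbb E\Big[V_{t+1}(X_{t+1})-(\bar M_t^\top V_{t+1})(X_t)+\alpha(1-\Phi_t)\big(\Phi_{t+1}-(\bar M_t^\top\phi_{t+1})(X_t)\big)\Big]\le\rho .$$
Insert (6) and (7), and use the identity
$$2(1-\Phi_t)(\Phi_{t+1}-\Phi_t)=(\Phi_{t+1}-\Phi_t)^2+(1-\Phi_t)^2-(1-\Phi_{t+1})^2 .$$
The terms $V_t(X_t)\in[0,2D]$ and $(1-\Phi_t)^2$ telescope, and $\sum_t\bar c_{t+2D}\le\sum_t\bar c_t+2D$. It follows that
$$Nr_N\le\rho+4D+\frac\alpha2+N\delta(4D^2+2\alpha)+2D\sum_{t=1}^N\mathbb E\Phi_t^2-\frac\alpha2\Gamma .$$
By Lemma 6 and the choice $\alpha=8D^3$, the terms in $\Gamma$ cancel. We obtain
$$Nr_N\le\rho+10D^3+40ND^3\delta,$$
and the theorem follows from $\delta\le16Dn/K$. ∎

## VI. EXAMPLE

The following variant of the lock in [3] shows that the trajectories in Theorem 2 cannot be replaced by the exact pd. In this section, $k\ge1$ is arbitrary.

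**Proposition 2.** Let $\tau\in(0,1)$, $n=2k+2$ and $2(k+1)\le N\le(p\tau)^k/16$. For every learner that sees only its own history and the pds $x_t$, some environment satisfying Assumption 2 has $r_N\ge\tau^k/(8(k+1))$.

*Proof.* Use $k+1$ layers of two states each. In every episode, assign opposite signs at random to the two states of each layer $h\le k$, independently across layers. The last layer has fixed signs, and only its positive state has a cost, equal to 1. The initial pd is uniform on the last layer. Each episode begins by sending every state uniformly to layer 1.

In transition $h+1$, every state moves to layer $h+1$. From a state of sign $f$ in layer $h$, the next sign has mean $\tau f$ under action $a_h^*$ and mean $\tau^h$ under any other action. From the remaining states it has mean 0. The matrix has the form
$$\nu\mathbf 1^\top+\tfrac12(e_+-e_-)g^\top,$$
where $e_\pm$ are the unit vectors of layer $h+1$, $\nu$ is their average, and $\|g\|_2\le\sqrt2\,\tau$. Thus Assumption 2 holds.

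The policy $a^*$ has a uniform pd on each layer, which reveals nothing. For any prescribed word other than $a^*$, the learner's states in layers $1,\dots,k$ are uniform and independent of each other and of its final sign. That sign has mean $\tau^k$.

The argument of Proposition 1 now applies. The null excess cost is at least $\tau^k/(4(k+1))$. For some $a^*$, the total variation distance is at most $2Np^{-k}/(k+1)\le\tau^k/(8(k+1))$. ∎

## VII. CONCLUSION

We have bounded how well an agent can imitate a finite swarm when the transitions are unknown and time-varying. For state costs and tracked agents, and in the ranges of Corollary 1, the minimax excess cost is $n/K$ up to logarithmic factors. Within those ranges, a longer horizon can reduce it only by such factors.

Two questions remain open. For anonymous counts we prove only the lower bound, and Proposition 2 suggests that the true excess cost may be larger. Under the 2-norm assumption our bounds match only when the number of actions is large, so the required swarm size for two actions is not determined. The logarithmic exponents are large and have not been optimized.
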